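# ON THE CONVERGENCE OF THE ITERATES OF A POTENTIAL REDUCTION ALGORITHM FOR LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

Consider a linear program in standard form with $n$ variables, a strictly feasible point, optimal value $0$ and a bounded optimal face. Monteiro proved that the continuous trajectories of Gonzaga's potential reduction algorithm converge to the center of this face for every parameter $q\geqslant n$ (with a bounded feasible set if $q=n$). We determine how much of this remains true for the algorithm itself, with its exact line search. If $q\geqslant n+(n/3)^{3/2}$, every infinite run converges, and its limit is the center of some face of the optimal face. The order $n^{3/2}$ cannot be lowered. There is an absolute constant $\alpha>0$ such that, for all large $n$ and every $q\in[n,\alpha n^{3/2}]$, some bounded linear program with real data has a run that does not converge. Moreover, for all large $n$ and every $q\geqslant n$, an open set of runs on a three-dimensional pyramid converges to an optimal solution that is not strictly complementary. This last example also applies to Karmarkar's algorithm with exact line search.

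## 1. Introduction

The continuous trajectories of an interior point algorithm need not predict what its long steps do. For the affine scaling algorithm, Adler and Monteiro [1] determined the limits of the trajectories, and Tsuchiya and Muramatsu [15] obtained corresponding results for steps of up to two-thirds of the way to the boundary. Muramatsu and Tsuchiya [11] carried this analysis over to Karmarkar's projective algorithm [8]. With longer affine scaling steps, the dual estimates may oscillate (Hall and Vanderbei [7]) and the primal limit may be nonoptimal (Mascarenhas [9], Terlaky and Tsuchiya [13]). For path following methods and some potential reduction methods, Güler and Ye [6] showed that all accumulation points are strictly complementary. Bonnans and Gonzaga [2] proved convergence of the iterates for a broad class of primal-dual methods.

Gonzaga's potential reduction (PR) algorithm [4] solves the problem

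$$\text{(P)}\qquad \min\{c^Tx;\ Ax=b,\ x\geqslant0\},\qquad x\in\mathbf R^n,$$

whose optimal value is assumed to be $0$, by repeatedly minimizing

$$\Pi(x)=q\ln c^Tx-\sum_j\ln x_j$$

along its scaled steepest descent direction. It is polynomial for $q=n$ and $q=n+\sqrt n$. Monteiro [10] showed that all its trajectories converge to the analytic center of the optimal face. The parameter $q\geqslant n$ affects only the direction of approach, which changes at $q=2|N|$, where $N$ indexes the variables that vanish on the optimal face. Tütüncü [16] obtained a similar trichotomy for primal-dual trajectories. We know of no published counterpart for the iterates of the PR algorithm with exact line search.

We show that for these iterates both the existence of the limit and its location can fail.

*Existence.* The values of $q$ that guarantee convergence on every problem begin at order $n^{3/2}$. Theorem 3.1 gives the upper bound. Theorem 4.1, our main result, gives the matching lower bound for large $n$. Its examples have real data and specially chosen starting points, and its constants are far from optimized. In the smaller range $n\leqslant q\leqslant 26n/25-4$, which contains both of Gonzaga's values when $n\geqslant900$, Theorem 4.2 gives explicit examples in which an open set of runs fails to converge.

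*Location.* For large $n$, no value of $q$ guarantees that the limit is the center, or even that it lies in the relative interior of the optimal face (Theorem 5.1).

The exponent $3/2$ arises as follows. Near a face on which $\ell$ variables vanish and the objective is zero, a PR step acts on the other $m=n-\ell$ variables as a damped Newton step toward the center of that face. Its length is at most about $\ell/(q-\ell)$, so Monteiro's threshold corresponds to a full Newton step. A fixed Newton step length below $2/\sqrt m$ always gives convergence. Our main construction shows that a length of order $1/\sqrt m$ can already give a strictly feasible periodic orbit. Taking both $\ell$ and $m$ proportional to $n$ gives the exponent.

Several devices are borrowed. Separating variables by magnitude is familiar from [15] and from Vavasis and Ye [17]. Goujaud, Taylor and Dieuleveut [5] used cyclically symmetric counterexamples for the heavy-ball method. The symmetric zigzag of §5 is modeled on [9, 13]. All our examples weight constraints by repeating them, as in [3].

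Section 2 describes the algorithm and its line search. Sections 3 and 4 prove the upper and lower bounds, and §5 treats convergence to the boundary of the optimal face.

## 2. Problem description and preliminary results

**2.1. Two general facts.** The first is due to Stewart [12] and Todd [14].

**PROPOSITION 2.1.** *If $A$ has full row rank, the matrices $A^T(ADA^T)^{-1}AD$ are bounded uniformly over all positive diagonal $D$.*

The second is a form of the stable manifold theorem. Its standard proof is recalled in the Appendix.

**PROPOSITION 2.2.** *Let $G$ be a $C^1$ map defined near a fixed point $0$ of a Euclidean space, and let $\sigma$ be the last coordinate. Suppose that $\sigma(G(z))=\kappa(z)\sigma(z)$, where $\kappa$ is continuous and $0<\kappa(0)<1$. Then every neighborhood of $0$ contains a forward orbit that converges to $0$ and on which $\sigma>0$.*

**2.2. Problem description.** Products and quotients of vectors are componentwise, $\mathbf 1$ is the vector of ones, and $X=\operatorname{diag}(x)$. The feasible, strictly positive feasible and optimal sets of (P) are $S_F$, $S_I$ and $S_O$. We adopt the hypotheses of [10].

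**ASSUMPTION 2.1.** *The matrix $A$ has full row rank, $S_I\neq\varnothing$, and $S_O$ is nonempty and bounded. The optimal value is $0$, and $c^Tx>0$ on $S_I$. Finally, $q\geqslant n$, and $S_F$ is bounded if $q=n$.*

The *center* of a nonempty face of $S_O$ maximizes over that face the product of the variables that are not identically zero on it. Thus an optimal point $x$ with support $I\ne\varnothing$ is the center of the smallest face containing it if and only if $x_I^{-1}\in\operatorname{range}(A_I^T)$.

For $x\in S_I$, let $P$ be the orthogonal projection onto the null space of $AX$, and put

$$d=d(x)=P\left(\mathbf 1-\frac{qXc}{c^Tx}\right).$$

The vector $Xd$ is a positive multiple of the vector field of [10]. It minimizes $\nabla\Pi(x)^T\Delta+\frac12\|X^{-1}\Delta\|^2$ subject to $A\Delta=0$. Lemmas 2.2, 2.5 and 2.6 of [10] show that $d$ never vanishes, that the sublevel sets of $\Pi$ are bounded, and that their intersections with $\{c^Tx\geqslant\beta\}$, $\beta>0$, are compact subsets of $S_I$.

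A step of length $t$ multiplies $x$ by $r=\mathbf 1+td$ and multiplies the objective by $\kappa=1-t\gamma$, where

$$q\gamma=\|d\|^2-\mathbf 1^Td.\tag{2.1}$$

The potential changes by $\phi(t)=q\ln\kappa-\sum_j\ln r_j$. Let $\bar t=\sup\{t;\ r>0\}$.

If $\bar t<\infty$ and $\kappa(\bar t)=0$, then $\phi\to-\infty$ as $t\to\bar t$, because fewer than $q$ variables vanish there. The algorithm then stops at an optimal point. Otherwise $\phi\to+\infty$, and the algorithm replaces $x$ by $xr$, with $t$ minimizing $\phi$ on $(0,\bar t)$. This is the procedure of [10, §2.2] with tolerance zero. We call its sequence of iterates $(x^k)$ a *run*, and we write $\pi_k=c^Tx^k$.

**2.3. Preliminary results.** The next lemma uses only $q\geqslant n$ and $d\neq0$.

**LEMMA 2.1.** *A point $t\in(0,\bar t)$ is stationary for $\phi$ if and only if*

$$\sum_j\frac{\kappa}{r_j}=q(1-\kappa)+n\kappa.\tag{2.2}$$

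*Such a point is the unique minimizer of $\phi$, and it satisfies*

$$\kappa/q\leqslant\min_jr_j\leqslant t.\tag{2.3}$$

PROOF. Equation (2.2) says that $t\kappa\phi'(t)=0$. Its right side is at most $q$, which gives the first inequality in (2.3). The second follows from the identity

$$\phi'(t)=-\|d\|^2-\frac{qt\gamma^2}{\kappa}+t\sum_j\frac{d_j^2}{r_j}.$$

Let $t_0$ be stationary and $\lambda=\exp(\phi(t_0)/q)$. Since $q\geqslant n$, the function $\kappa-\lambda(\prod_jr_j)^{1/q}$ is convex in $t$. It vanishes with its derivative at $t_0$, so it is nonnegative. Hence $t_0$ minimizes $\phi$, and the minimizers form an interval. This interval is a point, because $\phi$ is analytic and $\phi'(0)<0$. □

**LEMMA 2.2.** *Every infinite run is bounded and satisfies $\pi_k\to0$.*

PROOF. The run stays in a sublevel set of $\Pi$. If $\pi_k\not\to0$, it has an accumulation point $\bar x\in S_I$, so the decreasing sequence $\Pi(x^k)$ is bounded below. But $d(\bar x)\neq0$, so a fixed short step reduces $\Pi$ by a fixed amount at all points near $\bar x$. This is a contradiction. □

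## 3. Limiting behavior of the iterates for large $q$

In this section $q>n$, and constants may depend on $q$ and the data. We show that each variable either stays within a constant multiple of the objective value or separates from it geometrically. We then study the variables of the second kind.

Fix an optimal dual slack vector $z^*$ with support $N$, and put $u=xz^*/c^Tx$. Then

$$u\geqslant0,\qquad \mathbf 1^Tu=1,\qquad d=P(\mathbf 1-qu),$$

and $x_j=O(c^Tx)$ for $j\in N$. Note that $N\neq\varnothing$.

**LEMMA 3.1.** *There is a constant $C$ such that, for all $x\in S_I$ and all $i,j$,*

$$|P_{ij}|\leqslant C\frac{x_j}{x_i},\qquad |(P\mathbf 1)_i-1|\leqslant Cx_i,\qquad |d_i-1|\leqslant C\left(x_i+\frac{c^Tx}{x_i}\right).$$

PROOF. Let $Q$ be the projection complementary to $P$. By Proposition 2.1, $X^{-1}QX$ is bounded. Since $Q$ is symmetric, $|Q_{ij}|\leqslant\chi\min(x_i/x_j,x_j/x_i)$ for some constant $\chi$. This gives the first estimate.

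Let $V$ be the number of vertices of $S_F$. The point $x$ is a convex combination of vertices plus a nonnegative vector, so some vertex $\bar x$ satisfies $\bar x\leqslant Vx$. Since $Q\mathbf 1=Q(\bar x/x)$,

$$|(Q\mathbf 1)_i|\leqslant\chi x_i\sum_j\frac{\bar x_j}{x_j^2}\leqslant\chi V^2x_i\sum_{\bar x_j>0}\frac1{\bar x_j}.$$

This proves the second estimate. The first estimate also gives $(Pu)_i=O(c^Tx/x_i)$, and the third follows. □

A partition $(I,J)$ of the indices *splits* a sequence in $S_I$ with $\pi_k\to0$ if $x_i^k/\pi_k\to\infty$ for $i\in I$ and $x_j^k/\pi_k$ is bounded for $j\in J$. Necessarily $N\subseteq J$. Put $\theta_k=\max_{i\in I}\pi_k/x_i^k$, with $\theta_k=0$ if $I$ is empty.

**LEMMA 3.2.** *Along a sequence split by $(I,J)$,*

$$\|d_I\|^2=\mathbf 1^Td_I+O(\theta_k),\qquad \liminf\gamma_k\geqslant\frac{q-|J|}{|J|}.\tag{3.1}$$

PROOF. Lemma 3.1 gives $P_{IJ}=O(\theta_k)$. Hence $d_I=P_{II}\mathbf 1+O(\theta_k)$ and $P_{II}^2=P_{II}+O(\theta_k^2)$, which proves the first relation.

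Let $e_J$ be the indicator vector of $J$. Since $(P\mathbf 1)_J\to\mathbf 1$ and $P_{IJ}\to0$, we have $Pe_J\to e_J$. Therefore

$$\mathbf 1^Td_J=(Pe_J)^T(\mathbf 1-qu)\to|J|-q.$$

Now (2.1), the first relation and the Cauchy–Schwarz inequality give

$$q\gamma_k\geqslant\frac{(q-|J|)^2}{|J|}+q-|J|+o(1)=\frac{q(q-|J|)}{|J|}+o(1).\qquad\square$$

**LEMMA 3.3.** *Every infinite run is split by some partition. Moreover, $\inf t_k>0$ and $\sum\theta_k<\infty$.*

PROOF. We have $\|d\|\leqslant\sqrt n+q$, so (2.3) gives $t_k\geqslant1/(1+\sqrt n+q)$. Every subsequence of the run has a further subsequence that is split by some partition. Lemma 3.2 therefore gives $\liminf\gamma_k\geqslant(q-n)/n$. Hence $\kappa_k\leqslant\lambda$ for some $\lambda<1$ and all large $k$, and $\sum\pi_k<\infty$.

Fix $i$, and put $\xi_k=\pi_k/x_i^k$. Suppose that $k$ is large and $\xi_k\leqslant1/(2C)$. If $x_i^k\leqslant1/(2C)$, then $d_i\geqslant0$ by Lemma 3.1, so $\xi_{k+1}\leqslant\lambda\xi_k$. Otherwise (2.3) gives $\xi_{k+1}\leqslant q\xi_k\leqslant2Cq\pi_k$. In both cases,

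$$\xi_{k+1}\leqslant\max(\lambda\xi_k,\ 2Cq\pi_k).$$

If $x_i^k/\pi_k$ is unbounded, this inequality applies at arbitrarily large $k$. By induction it then applies at all large $k$, and so $\sum\xi_k<\infty$. Take $I$ to be the set of such indices $i$. □

**THEOREM 3.1.** *Under Assumption 2.1, if $q\geqslant n+(n/3)^{3/2}$, then every infinite run converges to the center of a face of $S_O$.*

PROOF. Let $(I,J)$ split the run, so that $x_J^k\to0$. If $I$ is empty, the run converges to the vertex $0$. Let $m=|I|\geqslant1$.

We have $t_k\gamma_k<1$ and $(n-m)\sqrt m\leqslant2(n/3)^{3/2}$. By (3.1),

$$\limsup t_k\leqslant\frac{n-m}{q-n+m}<\frac2{\sqrt m}.$$

Choose $\tau<2/\sqrt m$ with $t_k\leqslant\tau$ for large $k$. Relation (3.1) also gives $\|d_I-\frac12\mathbf 1\|^2=m/4+o(1)$. Thus, for $i\in I$,

$$r_i\geqslant1-\tau(\sqrt m-1)/2-o(1).$$

Consequently there is a $\mu\in(\tau/2,1)$ such that $r_i\geqslant\mu$ for all $i\in I$ and large $k$.

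Put $H_k=\sum_{i\in I}\ln x_i^k$. Since $\ln(1+s)\geqslant s-s^2/(2\mu)$ whenever $1+s\geqslant\mu$,

$$H_{k+1}-H_k\geqslant t_k\left(1-\frac\tau{2\mu}\right)\|d_I\|^2-O(\theta_k).$$

The errors are summable and $H_k$ is bounded above. It follows that $d_I\to0$ and that $H_k$ is bounded below. Every accumulation point $\bar x$ is therefore optimal with support exactly $I$.

Finally, $u_I=0$, so $(\mathbf 1-d_I)/x_I^k\in\operatorname{range}(A_I^T)$. In the limit, $\bar x_I^{-1}\in\operatorname{range}(A_I^T)$. Hence $\bar x$ is the unique center of the face $\{x\in S_O;\ x_J=0\}$. □

## 4. Nonconvergence for $q$ up to order $n^{3/2}$

**4.1. From Newton cycles to linear programs.** Let $F$ be the intersection of an affine space with the nonnegative orthant of $\mathbf R^m$. Assume that $F$ is bounded and contains a positive point, and let $L$ be the direction space of its affine hull. For positive $y\in F$, let $\nu(y)$ be the projection of $\mathbf 1$ onto $Y^{-1}L$. Then $y\nu(y)$ is the Newton step for maximizing $\sum\ln y_j$ over $F$.

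A *Newton cycle with step $t>0$* consists of $p\geqslant2$ distinct positive points of $F$, indexed modulo $p$, such that

$$y^{k+1}=y^k(\mathbf 1+t\nu(y^k)).$$

We put $\Sigma_k=\sum_j(y_j^k/y_j^{k+1}-1)$.

Given $\ell\geqslant1$ with $n'=n-m-\ell\geqslant1$, the *prism problem* is to minimize $\sigma$ over the points

$$x=(y,\ \sigma\mathbf 1_\ell,\ (1-\sigma)\mathbf 1_{n'}),\qquad y\in F,\quad0\leqslant\sigma\leqslant1.$$

It has the form (P), has a bounded feasible set, and satisfies Assumption 2.1 for every $q\geqslant n$. Write $\delta=q-\ell$ and $\tau=\ell/\delta$, and note that $\delta>m$.

**LEMMA 4.1.** *Suppose that $F$ has a Newton cycle with step $t<\tau$ such that*

$$(\tau-t)\Sigma_k=\delta t\quad\text{for all }k.\tag{4.1}$$

*Then the PR step for the prism problem extends analytically to a neighborhood of each point $(y,\sigma)=(y^k,0)$. Some infinite run has exactly these $p$ accumulation points.*

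PROOF. The direction problem separates in $y$ and $\sigma$. Its solution is $\Delta y=y\nu(y)$ and $\Delta\sigma=-\sigma\gamma$, where

$$\gamma=\frac{\delta+n'\sigma/(1-\sigma)}{\ell+n'\sigma^2/(1-\sigma)^2}.$$

Hence

$$\phi(s)=\delta\ln(1-s\gamma)-n'\ln\left(1+\frac{s\gamma\sigma}{1-\sigma}\right)-\sum_j\ln(1+s\nu_j).\tag{4.2}$$

This function is analytic in $(y,\sigma,s)$ near $(y^k,0,t)$. At that point $\gamma=1/\tau$, and

$$t\phi'(t)=\Sigma_k-\frac{\delta t}{\tau-t}=0.$$

With $a_j=\nu_j/(1+t\nu_j)$, this equation reads $\sum a_j=-\delta/(\tau-t)$. Therefore

$$\phi''(t)=\sum_j a_j^2-\frac1\delta\Big(\sum_j a_j\Big)^2\geqslant\Big(1-\frac m\delta\Big)\sum_j a_j^2>0.$$

The implicit function theorem gives an analytic stationary step $s(y,\sigma)$. For $\sigma>0$ it is the step that the algorithm takes, by Lemma 2.1.

The composition of the $p$ resulting maps fixes $(y^0,0)$. It multiplies $\sigma$ by an analytic factor whose value at that point is $(1-t/\tau)^p\in(0,1)$. Proposition 2.2 now gives the run. □

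**4.2. Newton cycles with short steps.** For a positive $p$-periodic sequence $a$, define

$$\Gamma_k(a)=\sum_{i=0}^{p-1}\left(1+t-\frac{a_{i+1}}{a_i}\right)\left(\frac{a_{i+k}}{a_i}-1\right).$$

**LEMMA 4.2.** *Let $u,v$ be positive $p$-periodic sequences, with $u_0,\dots,u_{p-1}$ distinct, and let $W$ be a positive integer. Suppose that*

$$W\Gamma_k(u)+\Gamma_k(v)=0\quad\text{for all }k.\tag{4.3}$$

*Let $y^k\in\mathbf R^{(W+1)p}$ consist of $W$ copies of $(u_{k+i})_{i=0}^{p-1}$ and one copy of $(v_{k+i})_{i=0}^{p-1}$. Then the $y^k$ form a Newton cycle with step $t$ in the nonnegative part $F$ of their affine hull.*

PROOF. The coordinate sum is constant on $F$, so $F$ is bounded. At $y=y^k$, the space $Y^{-1}L$ is spanned by the vectors $y^{k+j}/y^k-\mathbf 1$. It contains $\nu=(y^{k+1}/y^k-\mathbf 1)/t$, and

$$t(\mathbf 1-\nu)^T(y^{k+j}/y^k-\mathbf 1)=W\Gamma_j(u)+\Gamma_j(v)=0.$$

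Thus $\nu=\nu(y^k)$. □

We will solve (4.3) with $p=O(t^{-2})$ and with $W$ independent of $t$. The sequence $u$ will grow geometrically and collapse once per period. The sequence $v$ will have one large upward jump, whose term in $\Gamma_k(v)$ cancels all the others.

From now on $\epsilon>0$ is smaller than a suitable absolute constant. Set

$$\rho=1+\epsilon,\qquad p=\lceil8/\epsilon^2\rceil.$$

Then $8\leqslant p\epsilon^2\leqslant9$ and $\rho^{p/2}\geqslant\exp(2/\epsilon)$. Define

$$g_k=\epsilon(p-k)(\rho^k-1)\quad(0\leqslant k\leqslant p),$$

$$h_k=\epsilon\rho^k\big(1+\epsilon(p-k)\big)\quad(0\leqslant k<p).$$

Extend $h$ periodically, and put $\omega_k=h_k/g_k$ for $0<k<p$.

**LEMMA 4.3.**

(a) *For $0\leqslant k<p$, we have $g_k\geqslant4k$ and $h_k\geqslant1$.*

(b) *For all $i,k$, we have $h_{i+k}\leqslant h_ih_k$.*

(c) *We have $\omega_k\geqslant\epsilon$ and $\sum_{k=1}^{p-1}\omega_k^2\leqslant75$.*

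(d) *If $e_0=e_p=0$ and $|e_{k+1}-e_k|\leqslant h_k$ for $0\leqslant k<p$, then $|e_k|\leqslant6g_k$ for $0\leqslant k\leqslant p$.*

PROOF. (a) For $k\leqslant p/2$, we have $g_k\geqslant\epsilon^2kp/2\geqslant4k$ and $h_k\geqslant4\rho^k$. For $p/2<k<p$, both quantities are at least $\epsilon(\exp(2/\epsilon)-1)\geqslant4p$.

(b) We have $h_{j+1}\leqslant\rho h_j$ for every $j$. For $j=p-1$ this follows from $1+\epsilon p\leqslant\rho^p$. Take $0\leqslant k\leqslant i<p$. If $k\leqslant p/2$, then $h_{i+k}\leqslant\rho^kh_i\leqslant h_kh_i$. Otherwise, since $h_0\leqslant10\leqslant\epsilon^2\rho^p$,

$$h_{i+k}\leqslant\rho^{i+k-p}h_0\leqslant\epsilon^2\rho^{i+k}\leqslant h_ih_k.$$

(c) We have

$$\omega_k=\frac{\rho^k}{\rho^k-1}\left(\epsilon+\frac1{p-k}\right),$$

and the first factor lies between $1$ and $1+1/(\epsilon k)$. Since $\epsilon p\geqslant1$, it follows that

$$\epsilon\leqslant\omega_k\leqslant\epsilon+\frac2k+\frac2{p-k}.$$

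The sum of squares is at most $3(9+8+8)=75$.

(d) If $\epsilon(p-k)\geqslant1$, we sum from the left. Using $\sum_{j<k}(k-j)\rho^j\leqslant\rho(\rho^k-1)/\epsilon^2$, we get

$$|e_k|\leqslant\sum_{j<k}h_j\leqslant(\rho^k-1)\big(1+\epsilon(p-k)+\rho\big)\leqslant4g_k.$$

If $\epsilon(p-k)<1$, then for $k\leqslant j<p$,

$$h_j\leqslant2\epsilon\rho^p\leqslant2\exp(1)\epsilon\rho^k\leqslant6\epsilon(\rho^k-1).$$

Summing from the right gives $|e_k|\leqslant6g_k$. □

Let $u$ be the $p$-periodic sequence with $u_i=\rho^i$ for $0\leqslant i<p$.

**LEMMA 4.4.** *For $t\in[2\epsilon,3\epsilon]$ and $0\leqslant k<p$, the numbers $s_k=\Gamma_k(u)$ satisfy*

$$s_k\geqslant g_k/2,\qquad |s_{k+1}-s_k|\leqslant23h_k.$$

PROOF. Put $\eta=t-\epsilon\in[\epsilon,2\epsilon]$. The first factor in $\Gamma_k(u)$ equals $\eta$, except at $i=p-1$, where it equals $\eta+\rho-\rho^{1-p}$. The ratio $u_{i+k}/u_i$ equals $\rho^k$ for the first $p-k$ indices and $\rho^{k-p}$ for the others. Thus

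$$s_k=(\eta/\epsilon)g_k-\zeta_k,$$

where $\zeta_0=0$ and

$$\zeta_k=(\eta k+\rho-\rho^{1-p})(1-\rho^{k-p})\qquad(1\leqslant k\leqslant p).$$

For $k<p$ we have $0\leqslant\zeta_k\leqslant2k\leqslant g_k/2$. This proves the first claim.

Next,

$$|g_{k+1}-g_k|=|\epsilon^2(p-k)\rho^k-\epsilon(\rho^{k+1}-1)|\leqslant2h_k.$$

Also $\zeta_1\leqslant2$, and $|\zeta_{k+1}-\zeta_k|\leqslant\eta+(\eta p+\rho)\epsilon\leqslant19$ for $1\leqslant k<p$. Since $h_k\geqslant1$, the second claim follows. □

**PROPOSITION 4.1.** *There are absolute constants $M,\epsilon_0>0$ with the following property. If $0<\epsilon\leqslant\epsilon_0$ and $0\leqslant\delta\leqslant\exp(1/\epsilon)$, then some polytope $F\subset\mathbf R^m$, with $m\leqslant M/\epsilon^2$, has a Newton cycle with step $t\in[2\epsilon,3\epsilon]$. For this cycle, all $\Sigma_k$ equal a number $\Sigma>0$, and*

$$t=3\epsilon-\delta t/\Sigma.\tag{4.4}$$

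PROOF. Take $W=2\cdot10^7$, $M=9(W+1)$ and $m=(W+1)p$. Let $\mathcal E$ be the compact convex set of vectors $(e_0,\dots,e_p)$ with

$$e_0=e_p=0,\qquad|e_{k+1}-e_k|\leqslant Wh_k/24.$$

Given $(e,t)\in\mathcal E\times[2\epsilon,3\epsilon]$, put $f_k=Ws_k+e_k$. Then $f_0=f_p=0$, and Lemmas 4.3(d) and 4.4 give

$$f_k\geqslant Wg_k/4,\qquad|f_{k+1}-f_k|\leqslant24Wh_k.\tag{4.5}$$

Let $D>0$ solve $D(D+t)=f_1$, and define a positive periodic sequence by

$$v_k=1+f_k/D.$$

Since $v_0=1$ and $v_1=1+D+t$, the term $i=0$ of $\Gamma_k(v)$ is exactly $-f_k$. Let $E_k$ be the sum of the other terms. Then $E_0=E_p=0$, and

$$W\Gamma_k(u)+\Gamma_k(v)=E_k-e_k.\tag{4.6}$$

We claim that $E\in\mathcal E$. For $0<i<p$ and any $j$, (4.5) gives

$$\frac{|v_{j+1}-v_j|}{v_i}\leqslant96\,\frac{h_j}{g_i}.$$

This bound involves neither $W$ nor $D$. In particular,

$$|1+t-v_{i+1}/v_i|\leqslant t+96\omega_i\leqslant99\omega_i.$$

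Lemma 4.3(b) and (c) now yield

$$
\begin{aligned}
|E_{k+1}-E_k|&\leqslant\sum_{i=1}^{p-1}\left|1+t-\frac{v_{i+1}}{v_i}\right|\frac{|v_{i+k+1}-v_{i+k}|}{v_i}\\
&\leqslant99\cdot96\sum_{i=1}^{p-1}\omega_i\frac{h_{i+k}}{g_i}\\
&\leqslant99\cdot96\,h_k\sum_{i=1}^{p-1}\omega_i^2\leqslant\frac{Wh_k}{24},
\end{aligned}
$$

which proves the claim.

Next, put

$$\Sigma=W\sum_{i=0}^{p-1}\left(\frac{u_i}{u_{i+1}}-1\right)+\sum_{i=0}^{p-1}\left(\frac{v_i}{v_{i+1}}-1\right).$$

For small $\epsilon$, we have $\Sigma\geqslant\rho^{p-1}-m\geqslant3\exp(1/\epsilon)$, so $0\leqslant\delta t/\Sigma\leqslant\epsilon$. Hence

$$(e,t)\longmapsto(E,\ 3\epsilon-\delta t/\Sigma)$$

maps $\mathcal E\times[2\epsilon,3\epsilon]$ continuously into itself. By Brouwer's theorem it has a fixed point. At that point (4.4) holds, and (4.6) reduces to (4.3). Lemma 4.2 supplies the cycle. □

The main result follows by matching the parameters of this proposition with those of the prism.

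**THEOREM 4.1.** *There are absolute constants $\alpha>0$ and $n_0$ with the following property. For every $n\geqslant n_0$ and every real $q\in[n,\alpha n^{3/2}]$, there is a problem* (P) *with $n$ variables, real data and a bounded feasible set, satisfying Assumption 2.1, that has an infinite run which does not converge. The accumulation points of this run form a finite subset of the relative interior of $S_O$ that does not contain its center.*

PROOF. Set

$$\alpha=\frac1{12\sqrt{2M}},\qquad \ell=\left\lceil3q\sqrt{2M/n}\right\rceil,\qquad\delta=q-\ell,\qquad\epsilon=\frac\ell{3\delta}.$$

For large $n$, we have $\ell\leqslant n/4+1<n/2$. Hence $q/2\leqslant\delta\leqslant q$, and

$$\sqrt{2M/n}\leqslant\epsilon\leqslant2\sqrt{2M/n}+1/n.$$

Thus $\epsilon\leqslant\epsilon_0$ and $\delta\leqslant n^{3/2}\leqslant\exp(1/\epsilon)$ for large $n$, uniformly in $q$.

Proposition 4.1 gives a cycle with $m\leqslant n/2$, so $m+\ell<n$. Since $\tau=3\epsilon$, equation (4.4) implies $t<\tau$ and (4.1). Lemma 4.1 gives the run. The points $y^k$ are positive, and none is the center because $\nu(y^k)\ne0$. □

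**4.3. An attracting cycle.** Theorem 4.1 makes no assertion about nearby starting points. When $q$ is close to $n$, a rectangle gives a stable example.

**THEOREM 4.2.** *If $n\leqslant q\leqslant26n/25-4$, there is a two-dimensional prism problem with integer data for which all runs from a nonempty open subset of $S_I$ have two accumulation points.*

PROOF. Choose an even $m$ with $q-n+1\leqslant m<q-n+3$, and let $\ell=n-m-1$. Then $m<\delta\leqslant2m$ and $\ell>24m$. Thus $\beta=\delta/m\in(1,2]$ and $\tau>12$.

Let $F$ consist of the vectors with $m/2$ copies each of $1+w$ and $1-w$, where $|w|\leqslant1$. The Newton step in $w$ is $-\chi(w)$, where

$$\chi(w)=\frac{w(1-w^2)}{1+w^2}.$$

By (4.2) with $\sigma=0$, a step from $w\in(0,1)$ to $-z\in(-1,0)$ is stationary exactly when $(\tau-t)\chi(w)=\beta(1-z^2)/z$. Since $t\chi(w)=w+z$, this means $U(w)=V(z)$, where

$$U(w)=\tau\chi(w)-w,\qquad V(z)=z+\beta(1-z^2)/z.$$

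We have $U(w)-V(w)=\chi(w)(\tau-\psi(w^2))$, with

$$\psi(s)=2\,\frac{1+s}{1-s}+\beta\,\frac{1+s}s.$$

The function $\psi$ is convex, $\psi(0+)=\infty$, and $\psi(1/3)=4+4\beta<\tau$. Hence there is a $w\in(0,1)$ with $\psi(w^2)=\tau$ and $\psi'(w^2)<0$. The points $\pm w$ form a cycle to which Lemma 4.1 applies.

At this $w$,

$$V'<U'<U/w=V/w\leqslant-V'.$$

The first inequality follows from $\psi'<0$, the second holds because $U(w)/w$ has negative derivative, and the last because $\beta\geqslant1$. The derivative of the two-step map at $(w,0)$ is triangular, with diagonal entries $(U'/V')^2$ and $(1-t/\tau)^2$. Both are less than $1$, so the cycle is attracting. □

## 5. Convergence to the boundary of the optimal face

We now show that the face in Theorem 3.1 can be a proper face of $S_O$, however large $q$ is. Let

$$L=\{y\in\mathbf R^5;\ y_1+y_4=y_2+y_3,\ y_5=y_3+y_4\},\qquad w=(21,21,1,1,20).$$

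For $n\geqslant65$, let $x$ consist of $w_j$ copies of $y_j$ for $j\leqslant5$, and $n-64$ copies of a further variable $y_6$. Consider

$$\min\{\pi(y)=y_1+y_2;\ y\in L,\ \mathbf 1^Tx=1,\ x\geqslant0\}.\tag{5.1}$$

The feasible set is a three-dimensional pyramid with apex $y=0$. The optimal face is the edge $y_1=y_2=0$, which ends at the apex. Since $y_3$ is positive on the rest of this edge, the apex is not strictly complementary to any dual solution. The problem is invariant under the reflection that exchanges $y_1$ with $y_2$ and $y_3$ with $y_4$.

For positive $y\in L$, define $a$ by

$$ya\in L,\qquad \sum_jw_ja_j\xi_j/y_j=\pi(\xi)/\pi(y)\quad\text{for all }\xi\in L.$$

Taking $\xi=ya$ shows that $|a_j|\leqslant1$. Taking a basis of $L$ gives

$$
\begin{aligned}
21a_1/y_1+21a_2/y_2&=2/\pi,\\
21a_1/y_1+a_3/y_3+20a_5/y_5&=1/\pi,\\
21a_2/y_2+a_4/y_4+20a_5/y_5&=1/\pi.
\end{aligned}\tag{5.2}
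$$

We first study two iterations on the positive rays of $L$.

* The *conic step* is the PR step for the first $64$ variables alone, without the equation $\mathbf 1^Tx=1$. Its scaled direction is $\mathbf 1-qa$.
* *Karmarkar's step* with exact line search is the PR step for all $n$ variables, with $q=n$ and without the equation $\mathbf 1^Tx=1$, followed by rescaling. Its scaled direction is $\mathbf 1-qa$ on the first $64$ variables and $\mathbf 1$ on the others.

Put $s=qt$. For either iteration, before rescaling and as long as $s$ is bounded, Lemma 2.1 gives

$$r_j=1+\frac sq-sa_j,\qquad\min_{j\leqslant5}r_j\leqslant\frac sq,\qquad\sum_{j=1}^5\frac{w_j\kappa}{r_j}=q(1-\kappa)+O(1).\tag{5.3}$$

We describe a ray by the coordinates $\epsilon=y_2/y_1$ and $\theta=y_4/y_2$.

**LEMMA 5.1.** *There is a compact interval $\Theta$ around $1/2$ such that, for all large $q$, the set of rays*

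$$R_q=\{8\leqslant q\epsilon\leqslant10,\ \theta\in\Theta\}$$

*has the following property. Two steps of either iteration, followed by the reflection, map $R_q$ into its interior. The product of the two factors $\kappa$ is less than $1/4$.*

PROOF. Consider any sequence with $q\to\infty$, $8\leqslant q\epsilon\leqslant10$, and with the second coordinate tending to a limit $\theta$ near $1/2$.

*Step 1.* Normalize $y_1=1$. Then $y_3,y_5\to1$, and (5.2) gives $a_2,a_4=O(\epsilon)$. Since $ya\in L$, the numbers $a_1,a_3,a_5$ differ by $o(1)$. By the second equation of (5.2), they tend to $1/42$.

Thus $s$ is bounded on the feasible part of the search ray, and $r_2,r_4\to1$ uniformly there. Every point $y'$ of that part satisfies

$$
\begin{aligned}
y_1'&=y_3'+(1-\theta+o(1))\epsilon,\\
y_5'&=y_3'+(\theta+o(1))\epsilon,\\
\pi(y')&=y_3'+(2-\theta+o(1))\epsilon.
\end{aligned}
$$

The ray therefore ends at $y_3'=0$ with a positive objective value, and the line search has a minimizer. The same relations show that $\kappa/r_j$ is bounded for $j\neq3$.

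At the minimizer, the inequality in (5.3) forces $y_3'\to0$ and hence $\kappa\to0$. The last relation in (5.3) then gives $y_3'\sim\pi(y')/q$. After normalizing $y_2'=1$, we obtain

$$y'\to(1-\theta,\ 1,\ 0,\ \theta,\ \theta),\qquad qy_3'\to2-\theta.$$

*Step 2.* At $y'$, (5.2) gives $a_3\to0$, and $y'a\in L$ gives $a_5-a_4\to0$. By (5.2), every limit of $21\pi\,(a_1,a_2,a_4)$ has the form

$$\big((1-\theta)(1+\lambda),\ 1-\lambda,\ \theta\lambda\big).$$

The condition $y'a\in L$ becomes $(1-\theta)^2(1+\lambda)+\theta^2\lambda=1-\lambda$, which determines $\lambda$. Thus $(a_1,a_2,a_4)$ tends to a positive multiple of

$$\big((1-\theta)(2+\theta^2),\ \ 2-4\theta+3\theta^2,\ \ \theta^2(2-\theta)\big).$$

At $\theta=1/2$ this vector is $(9,6,3)/8$. For $\theta$ near $1/2$, its first entry is therefore strictly the largest. The search ray again ends with a positive objective value, and the line search has a minimizer $y''$.

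By (5.3), $sa_1\to1$ and $r_3\to1$, while $r_2,r_4,r_5$ have positive limits. Since $r_2=1-a_2/a_1+o(1)$ and $\kappa=r_2/(2-\theta)+o(1)$,

$$\kappa\to K(\theta)=\frac{\theta(2-2\theta-\theta^2)}{(1-\theta)(2-\theta)(2+\theta^2)}.$$

The last relation in (5.3) gives $qr_1\to21K/(1-K)$. After the reflection, the new values of $q\epsilon$ and $\theta$ are

$$\frac{qy_1''}{y_2''}\to\frac{21(1-\theta)}{(2-\theta)(1-K)},\qquad \frac{y_3''}{y_1''}\to f(\theta)=\frac{(2-\theta)(1-K)}{21(1-\theta)K}.\tag{5.4}$$

*Step 3.* At $\theta=1/2$ we have $K=2/9$ and $K'/K=2/9$. The limits in (5.4) are then $9$ and $1/2$, and

$$f'(1/2)=\frac12\left(-\frac23+2-\frac27\right)=\frac{11}{21}.$$

Choose $\Theta$ centered at $1/2$ and so short that Step 2 is valid on it, $f(\Theta)\subset\operatorname{int}\Theta$, and the first limit in (5.4) lies in $(8,10)$.

If the lemma failed for arbitrarily large $q$, we could extract a sequence of counterexamples along which $\theta$ converges. This would contradict (5.4) or the fact that $\kappa\to0$ in Step 1. □

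**THEOREM 5.1.** *There is an absolute constant $q_0$ such that, whenever $n\geqslant65$ and $q\geqslant\max(n,q_0)$, all PR runs for* (5.1) *from a nonempty open subset of $S_I$ are infinite and converge to the apex. For $n\geqslant\max(65,q_0)$, the same holds for Karmarkar's algorithm with exact line search.*

PROOF. For Karmarkar's algorithm, start on a ray in the interior of $R_q$. By Lemma 5.1, all later rays lie in a fixed compact set of positive rays. The ratio $\pi/y_6$ decreases by a factor of at least $4$ every two steps. Hence $y\to0$.

For the PR algorithm, fix $n$ and $q$. Write the first five variables as $\sigma y$, with $\pi(y)=1$, and eliminate $y_6$. Compared with the conic step, the potential gains the term

$$-(n-64)\ln(1-\sigma w^Ty)$$

up to a constant, and the metric defining the direction gains the Hessian of this term. Both perturbations vanish as $\sigma\to0$. Thus the direction and the line search function converge locally uniformly to those of the conic step.

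Wherever the conic line search has a minimizer, that minimizer is strict. The perturbed function therefore has a nearby local minimizer, which by Lemma 2.1 is the PR step. So the PR step, in the variables $(y,\sigma)$, extends continuously to $\sigma=0$ at such points.

By Lemma 5.1 and compactness, there is a $\sigma_0>0$ with the following property. If the ray lies in $R_q$ and $0<\sigma<\sigma_0$, then two PR steps and the reflection return the ray to $R_q$ and at least halve $\sigma$, and the intermediate point is $O(\sigma)$. By induction and symmetry, the run is infinite and converges to the apex. □

We do not know the best constant in the threshold of order $n^{3/2}$, nor whether a smaller order of $q$ suffices for convergence from almost every starting point.

## 6. Appendix

PROOF OF PROPOSITION 2.2. Let $T=G'(0)$ and $R(z)=G(z)-Tz$. Split the space into the $T$-invariant subspaces $E_s$ and $E_u$ belonging to the eigenvalues of modulus less than $1$ and at least $1$. Subscripts denote the corresponding restrictions and components.

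We have $\sigma T=\kappa(0)\sigma$, and $\kappa(0)$ is not an eigenvalue of $T_u$. Hence $\sigma$ vanishes on $E_u$, and there are arbitrarily small $\zeta\in E_s$ with $\sigma(\zeta)>0$.

Choose $\lambda<1$ larger than the spectral radius of $T_s$. On sequences with the norm $\sup_{i\geqslant0}\lambda^{-i}\|z_i\|$, consider the Lyapunov–Perron equation

$$z_i=T_s^i\zeta+\sum_{j<i}T_s^{i-1-j}R_s(z_j)-\sum_{j\geqslant i}T_u^{i-1-j}R_u(z_j).$$

The spectral radii of $T_s/\lambda$ and $\lambda T_u^{-1}$ are less than $1$, so the sums act as a bounded linear operator on $(R(z_j))$. Since $R(0)=0$ and $R'(0)=0$, for small $\zeta$ the right side is a contraction of a ball of radius $O(\|\zeta\|)$.

Its fixed point satisfies $z_{i+1}=G(z_i)$ and $z_i\to0$. Also $z_0-\zeta\in E_u$, so $\sigma(z_0)>0$. Since $\kappa>0$ near $0$, all $\sigma(z_i)$ are positive. □

## References

[1] Adler, I. and Monteiro, R. D. C. (1991). Limiting Behavior of the Affine Scaling Continuous Trajectories for Linear Programming Problems. *Math. Programming* **50** 29–51.

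[2] Bonnans, J. F. and Gonzaga, C. C. (1996). Convergence of Interior Point Algorithms for the Monotone Linear Complementarity Problem. *Math. Oper. Res.* **21** 1–25.

[3] Deza, A., Nematollahi, E., Peyghami, R. and Terlaky, T. (2006). The Central Path Visits All the Vertices of the Klee–Minty Cube. *Optim. Methods Softw.* **21** 851–865.

[4] Gonzaga, C. C. (1990). Polynomial Affine Algorithms for Linear Programming. *Math. Programming* **49** 7–21.

[5] Goujaud, B., Taylor, A. and Dieuleveut, A. (2023). Provable Non-Accelerations of the Heavy-Ball Method. arXiv:2307.11291.

[6] Güler, O. and Ye, Y. (1993). Convergence Behavior of Interior-Point Algorithms. *Math. Programming* **60** 215–228.

[7] Hall, L. A. and Vanderbei, R. J. (1993). Two-Thirds Is Sharp for Affine Scaling. *Oper. Res. Lett.* **13** 197–201.

[8] Karmarkar, N. (1984). A New Polynomial Time Algorithm for Linear Programming. *Combinatorica* **4** 373–395.

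[9] Mascarenhas, W. F. (1997). The Affine Scaling Algorithm Fails for Stepsize 0.999. *SIAM J. Optim.* **7** 34–46.

[10] Monteiro, R. D. C. (1992). On the Continuous Trajectories for a Potential Reduction Algorithm for Linear Programming. *Math. Oper. Res.* **17** 225–253.

[11] Muramatsu, M. and Tsuchiya, T. (1996). Convergence Analysis of the Projective Scaling Algorithm Based on a Long-Step Homogeneous Affine Scaling Algorithm. *Math. Programming* **72** 291–305.

[12] Stewart, G. W. (1989). On Scaled Projections and Pseudoinverses. *Linear Algebra Appl.* **112** 189–193.

[13] Terlaky, T. and Tsuchiya, T. (1999). A Note on Mascarenhas' Counterexample about Global Convergence of the Affine Scaling Algorithm. *Appl. Math. Optim.* **40** 287–314.

[14] Todd, M. J. (1990). A Dantzig–Wolfe-Like Variant of Karmarkar's Interior-Point Linear Programming Algorithm. *Oper. Res.* **38** 1006–1018.

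[15] Tsuchiya, T. and Muramatsu, M. (1995). Global Convergence of a Long-Step Affine Scaling Algorithm for Degenerate Linear Programming Problems. *SIAM J. Optim.* **5** 525–551.

[16] Tütüncü, R. H. (2003). Asymptotic Behavior of Continuous Trajectories for Primal-Dual Potential-Reduction Methods. *SIAM J. Optim.* **14** 402–414.

[17] Vavasis, S. A. and Ye, Y. (1996). A Primal-Dual Interior Point Method Whose Running Time Depends Only on the Constraint Matrix. *Math. Programming* **74** 79–120.
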